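# Exact Joint Performance Analysis of Midpoint Subspace Trackers Driven by the Same Gaussian Data

Claude

*Autonomous unpublished manuscript*

**Abstract—**Subspace trackers may be run in groups on one data stream, with nested ranks or with several step sizes. This paper gives the exact steady-state joint distribution of any such bank, for the midpoint form of the least mean square (LMS) subspace algorithm and independent Gaussian observations. The dimension, ranks, step sizes and positive definite covariance matrix are arbitrary. The bank is an explicit triangular transform of independent random projectors. For distinct step sizes, its density has a closed form, one matrix is a sufficient statistic, and the Fisher informations of the trackers add exactly. For a common step size, we obtain the joint law of all the estimated eigendirections, which is an explicit Furstenberg measure on the flag manifold.

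We then consider a large uniform linear array of $n$ sensors in white noise, with a fixed number of sources spaced on the scale of a beamwidth and step sizes of order $1/n$. Below an explicit step-size threshold, adaptive MUSIC can be biased by a fixed fraction of a beamwidth, whereas a fixed linear combination of two trackers has asymptotically Gaussian errors of order $n^{-3/2}$. Above the threshold, for one source on a grid of orthogonal beams, we find the sharp size of a bank that can still locate it.

**Index Terms—**Adaptive MUSIC, combination of adaptive filters, exact distribution, products of random matrices, subspace tracking.

## I. INTRODUCTION

### Subspace Tracking

Batch subspace estimation rests on the Wishart distribution, which describes all the estimated eigenvectors jointly and identifies a sufficient statistic. The theory of adaptive estimation is mostly asymptotic. Delmas and Cardoso [1] computed the small-step covariance of the projector estimated by the LMS algorithm of [2]. They observed that it resembles the batch covariance, and they derived the variance of adaptive MUSIC estimates of directions of arrival (DOAs). Similar results hold for eigenvector trackers [3], [4]. More recent work gives high-dimensional Gaussian approximations for one tracker with a vanishing step size [5] and deterministic large-dimensional limits [6].

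Less is known about trackers that share their data. Combinations of filters with different step sizes have been studied through small-step moment expansions [7], [8]. For large arrays, the corrections that make MUSIC consistent within a beamwidth [9], [10] use the eigendecomposition of a sample covariance matrix. Our aim is a counterpart of the Wishart distribution for a whole bank of trackers.

### Algorithm Under Study

The observations $x_t$ are independent, zero-mean Gaussian $n$-vectors, real ($\beta=1$) or circular complex ($\beta=2$). Their covariance $R$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_n>0$ and orthonormal eigenvectors $v_1,\dots,v_n$. Let $\mathcal G_r$ be the set of orthogonal projectors of rank $r$, with $1\le r<n$. Write $[Y]$ for the orthogonal projector onto the range of $Y$, and $P^\perp=I-P$.

The tracker of rank $r$ and step size $\gamma>0$ is

$$P_{t+1}=[G_\gamma(x_t)P_t],\qquad G_\gamma(x)=\Big(I-\frac\gamma2xx^H\Big)^{-1}\Big(I+\frac\gamma2xx^H\Big)=I+\frac{\gamma\,xx^H}{1-\gamma|x|^2/2}.\tag{1}$$

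This is the Oja–Karhunen recursion [3], discretized by the midpoint rule. It is defined almost surely for every $\gamma$.

Let $W$ be an orthonormal basis of the range of $P_t$, and put $y=W^Hx_t$ and $x_\perp=x_t-Wy$. The new subspace is spanned by

$$W+\frac{\gamma}{1+\frac\gamma2(|y|^2-|x_\perp|^2)}\,x_\perp y^H .$$

An update therefore costs $O(nr)$ operations, orthonormalization included. At an orthonormal $W$, the update studied in [1] is $W+\gamma x_\perp y^H$, so the two agree up to $O(\gamma^2)$. All our results concern (1).

*Banks of Trackers:* A bank consists of $m$ recursions (1), with parameters $(r_k,\gamma_k)$, fed by the same samples. Its members are strongly dependent. We show that an explicit change of variables, which does not involve $R$, removes this dependence completely.

Several ideas are borrowed. The matrix refactorization of Lemma 1 is the Yang–Baxter map of matrix solitons, due to Goncharenko and Veselov [13]. Product invariant measures for related maps appear in [14], [15]. Obtaining a joint law from independent stages in tandem follows the queueing constructions of [16], [17]. Lemma 4 uses the Schur recursion for Pick matrices [18].

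*Outline of the Paper:* Section II derives the joint law and its statistical consequences. Section III treats eigenvector tracking, batch estimation and DOA estimation. Section IV checks the formulas against known limits. Longer proofs follow the conclusion, in Section VI.

## II. EXACT PERFORMANCE ANALYSIS

### A. A Short Review of Products of Random Matrices

We use results of Furstenberg and of Guivarc'h and Raugi; see [19, ch. III], and [20] for a treatment that includes complex matrices. Let $g_t$ be independent, identically distributed invertible matrices with $E\log^+\|g_1^{\pm1}\|<\infty$. Assume that the semigroup generated by their support

- preserves no finite union of proper nonzero subspaces, and
- contains a matrix with a simple eigenvalue of strictly largest modulus.

Then the two largest Lyapunov exponents satisfy $\Lambda_1>\Lambda_2$. For every fixed $v\ne0$, we have $t^{-1}\log|g_t\cdots g_1v|\to\Lambda_1$ almost surely. Moreover, $\Lambda_1=E\log(|g_1v|/|v|)$ when the direction of $v$ has a stationary law and is independent of $g_1$.

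The stationary law is rarely explicit. Classical solvable examples are isotropic [11] or of size $2\times2$ [12].

### B. A Short Review of Distributions of Projectors

Densities on $\mathcal G_r$ are taken with respect to the invariant probability $dP$. Denote by $\mathcal B(r,\gamma)$ the matrix Bingham law [21] with density

$$\mathcal Z(r,\gamma)^{-1}\exp\Big(-\frac\beta\gamma\operatorname{Tr}R^{-1}P\Big).\tag{2}$$

The constant $\mathcal Z(r,\gamma)$ depends on $R$ only through its eigenvalues.

For an invertible $B$, the Jacobian of $P\mapsto[BP]$ at $P=WW^H$ is

$$|\det B|^{\beta r}\,\det(W^HB^HBW)^{-\beta n/2}.\tag{3}$$

Indeed, $B$ is block triangular in orthonormal bases adapted to $P$ and $[BP]$. The differential is $X\mapsto B_{22}XB_{11}^{-1}$, and $|\det B_{11}|^2=\det(W^HB^HBW)$.

### C. Characterization of One Update

Put $c=2/\gamma$ and, for a scalar $\zeta$,

$$L_P(\zeta)=(\zeta-c)I+2cP,\qquad L_x(\zeta)=(\zeta-|x|^2)I+2xx^H .$$

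Note that $L_P(c)=2cP$ and $L_x(c)=(c-|x|^2)G_\gamma(x)$. The first lemma equips the tracker with an output sample.

**Lemma 1:** Let $|x|^2\ne c$. The Hermitian matrix $N=L_x(0)+L_P(0)$ is invertible. With $J=N(N^2)^{-1/2}$, define $T_c(P,x)=(P',x')=(JPJ,Jx)$. Then $|x'|=|x|$, $P'=[G_\gamma(x)P]$, and

$$cP'+x'x'^H=cP+xx^H,\tag{4}$$

$$L_x(\zeta)L_P(\zeta)=L_{P'}(\zeta)L_{x'}(\zeta)\quad\text{for all }\zeta .\tag{5}$$

**Lemma 2:** The map $T_c$ preserves the product law $\mathcal B(r,\gamma)\otimes\mathcal N(0,R)$.

### D. Triangular Parameterization

Number the trackers so that $r_j\ge r_k$ whenever $j<k$ and $\gamma_j=\gamma_k$. Put

$$c_k=\frac2{\gamma_k},\qquad \epsilon_{jk}=\frac{c_k-c_j}{c_k+c_j}=\frac{\gamma_j-\gamma_k}{\gamma_j+\gamma_k}.$$

For projectors $Q_k\in\mathcal G_{r_k}$, define

$$F_k=(Q_1+\epsilon_{1k}Q_1^\perp)\cdots(Q_{k-1}+\epsilon_{k-1,k}Q_{k-1}^\perp)\,Q_k .\tag{6}$$

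Let the $Q_k$ be updated in cascade, each stage receiving the output of the previous one:

$$x^{(0)}=x,\qquad (Q_k',x^{(k)})=T_{c_k}(Q_k,x^{(k-1)}).\tag{7}$$

Denote by $F_k'$ the matrix (6) built from the $Q_j'$. The next lemma says that (6) turns the cascade into the bank.

**Lemma 3:** For almost all $(Q_1,\dots,Q_m)$, each $F_k$ has rank $r_k$. Whenever (7) is defined,

$$[F_k']=[G_{\gamma_k}(x)F_k],\qquad 1\le k\le m.\tag{8}$$

For distinct step sizes the transformation can be inverted. Let $W_k$ be an orthonormal basis of the range of $P_k$. Define the block matrices

$$C=\left(\frac{2\sqrt{\gamma_j\gamma_k}}{\gamma_j+\gamma_k}\,W_j^HW_k\right)_{j,k},\qquad Y=\big(\sqrt{c_1}\,W_1,\dots,\sqrt{c_m}\,W_m\big),\qquad M=YC^{-1}Y^H.\tag{9}$$

Neither $\det C$ nor $M$ depends on the choice of bases.

**Lemma 4:** If the step sizes are distinct, then $(Q_k)\mapsto(P_k=[F_k])$ is a diffeomorphism of $\prod_k\mathcal G_{r_k}$. The matrix $C$ is positive definite, and

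$$M=\sum_kc_kQ_k.\tag{10}$$

The inverse map has Jacobian $\prod_{j<k}|\epsilon_{jk}|^{\beta r_jr_k}\,(\det C)^{-\beta n/2}$.

### E. Solution of the Stationarity Equation

Let $Q_k\sim\mathcal B(r_k,\gamma_k)$ and $x\sim\mathcal N(0,R)$ be independent. By Lemma 2, each stage of (7) preserves their joint law. By (8), the law of $([F_1],\dots,[F_m])$ is therefore stationary for the bank. The results of Section II-A show that it attracts every initial condition.

**Theorem 1:** Let $R>0$, the ranks and the step sizes be arbitrary. From any initial condition independent of the data,

$$(P_{1,t},\dots,P_{m,t})\ \to_{\mathcal L}\ ([F_1],\dots,[F_m])\qquad(t\to\infty),$$

where the $Q_k\sim\mathcal B(r_k,\gamma_k)$ in (6) are independent. This is the only stationary law.

Two copies of a tracker $(r,\gamma)$ fed by the same data satisfy, almost surely,

$$\limsup_{t\to\infty}\frac1t\log\|P_t-\tilde P_t\|\le-(2\ell_r-\ell_{r-1}-\ell_{r+1})<0,$$

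where

$$\ell_p=\frac12E\log\Big(1+\frac{2\gamma\,x^HQx}{(1-\gamma|x|^2/2)^2}\Big).\tag{11}$$

In (11), $Q\sim\mathcal B(p,\gamma)$ is independent of $x\sim\mathcal N(0,R)$, with $Q=0$ for $p=0$ and $Q=I$ for $p=n$.

By (10), the product of the densities (2) is proportional to $\exp(-\frac\beta2\operatorname{Tr}R^{-1}M)$. Changing variables with Lemma 4 gives the joint density.

**Theorem 2:** If the step sizes are distinct, the steady-state density of $(P_1,\dots,P_m)$ is

$$\boxed{\ \frac{\displaystyle\prod_{j<k}\left|\frac{\gamma_j-\gamma_k}{\gamma_j+\gamma_k}\right|^{\beta r_jr_k}}{\displaystyle\prod_k\mathcal Z(r_k,\gamma_k)}\ (\det C)^{-\beta n/2}\ \exp\Big(-\frac\beta2\operatorname{Tr}R^{-1}M\Big)\ }\tag{12}$$

with $C$ and $M$ given by (9).

### F. Analysis

Expression (12) tells us how the trackers should be combined.

**Corollary 1:** Consider a bank with distinct step sizes, observed at one instant in steady state.

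1. The matrix $M$ is a sufficient statistic for $R$.
2. The Fisher information of the bank about $R$ is the sum of those of its members. The same holds for the Kullback–Leibler divergence between two values of $R$.
3. For any given eigenvalues of $R$, the likelihood is maximized by taking the eigenvectors of $R$ to be those of $M$, in the same order.

Part 1 is the factorization criterion. For part 2, the bank is in one-to-one correspondence with the independent $Q_k$ through a map that does not involve $R$. Also, $P_k$ has the law of $Q_k$, by Theorem 1 applied to tracker $k$ alone. Part 3 is von Neumann's trace inequality.

For two trackers, the construction says that

$$Q_2=[(P_1+\epsilon_{12}^{-1}P_1^\perp)P_2]$$

has the law of $P_2$ and is independent of $P_1$. Amplifying the difference between two trackers thus yields an independent replica, however close their step sizes are. This relies on exact arithmetic and an infinite stationary past. It does not imply that fusion adds no lag when $R$ varies.

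## III. FURTHER INVESTIGATIONS

### A. Eigenvector Tracking

To estimate $p<n$ individual eigenvectors, one obtains $W_{t+1}$ by Gram–Schmidt orthonormalization of $G_\gamma(x_t)W_t$, as in [3]. The first $k$ columns span a tracker of rank $k$. The algorithm is thus a bank with a common step size, and all the $\epsilon_{jk}$ vanish. We now index the projectors by their rank.

**Corollary 2:** Let $Q_k\sim\mathcal B(k,\gamma)$ be independent, and $Q_0=0$. In steady state, the spans of the first $k$ columns, $1\le k\le p$, are jointly distributed as the ranges of

$$Q_pQ_{p-1}\cdots Q_k,\qquad 1\le k\le p.\tag{13}$$

The direction of the $k$th column alone has the law of $\operatorname{range}Q_k\cap\ker Q_{k-1}$.

For the last statement, use the bank of ranks $k$ and $k-1$. A vector in the range of $Q_k$ is orthogonal to the range of $Q_kQ_{k-1}$ exactly when $Q_{k-1}$ annihilates it.

For $p=n-1$, (13) is the Furstenberg measure of the matrices $G_\gamma(x_t)$ on the full flag manifold, for every $n$ and $R>0$. The proof of Theorem 1 shows that their Lyapunov exponents are $\ell_k-\ell_{k-1}$.

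### B. Comparison with Batch Estimation

Let the step sizes be distinct. By (12), the law of $M$ is a rotation-invariant measure multiplied by $\exp(-\frac\beta2\operatorname{Tr}R^{-1}M)$. The batch scatter matrix $\sum_tx_tx_t^H$ has a law of the same form. Conditionally on the eigenvalues, the eigenvectors in the two problems therefore follow the same family of laws. This is an exact version of the resemblance noticed in [1].

The analogy also holds along each trajectory. By Lemmas 3 and 4, the $Q_k$ computed from the bank evolve according to (7). Summing (4) over the stages gives

$$M_{t+1}=M_t+x_tx_t^H-\tilde x_t\tilde x_t^H,\qquad \tilde x_t=x_t^{(m)} .$$

This is the recursion of a sliding-window scatter matrix, although no past sample is stored. In steady state, Lemma 2 and induction show that the outgoing samples $\tilde x_s$, $s<t$, are independent $\mathcal N(0,R)$ vectors, independent of the bank at time $t$. This is an analog of Burke's theorem [22].

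### C. Application to DOA Estimation with Large Arrays

In this subsection the data are complex. Put $V=(v_1,\dots,v_r)$ and $\Pi=VV^H$. The independent factors of Theorem 1 have convenient coordinates.

**Lemma 5:** Let $\lambda_r>\lambda_{r+1}$. In the eigenbasis of $R$, a projector with law $\mathcal B(r,\gamma)$ can be written as $UU^H$, with

$$U=\begin{pmatrix}(I-Z^HZ)^{1/2}\\ Z\end{pmatrix}.$$

The law of $Z$ is that of independent circular Gaussian entries of variances $\gamma\lambda_a\lambda_b/(2(\lambda_a-\lambda_b))$, $a\le r<b$, conditioned on the spectral norm bound $\|Z\|<1$.

Consider a uniform linear array, and write the spatial frequency as $\theta=u/n$. The unit steering vector $e(u)$ has entries $n^{-1/2}\exp(\mathrm i ul/n)$, for $l=-\frac{n-1}2,\dots,\frac{n-1}2$. A beamwidth corresponds to $2\pi$ in $u$. With $e_i=e(u_i)$, let

$$R=\sigma^2I+\Sigma,\qquad \Sigma=\sum_{i,j=1}^r(R_s)_{ij}\,e_ie_j^H .$$

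We observe a bank of rank-$r$ trackers in steady state, with $\gamma_k=\tau_k/n$, and let $n\to\infty$. The quantities $r$, $m$, $\sigma^2>0$, $R_s>0$, the distinct $u_i$ and the distinct $\tau_k$ are fixed.

Locally uniformly, together with its derivatives,

$$e(u)^He(u')\to\varrho(u-u'),\qquad \varrho(\Delta)=\frac{\sin(\Delta/2)}{\Delta/2}.$$

Hence $\lambda_1,\dots,\lambda_r$ have limits larger than $\sigma^2$. Define

$$\Gamma_a=\frac{\lambda_a\sigma^2}{2(\lambda_a-\sigma^2)},\qquad \Gamma=\operatorname{Diag}(\Gamma_1,\dots,\Gamma_r),$$

and assume that every step size is below threshold:

$$\tau_k\lim_n\Gamma_r<1,\qquad 1\le k\le m.\tag{14}$$

We use the notation

$$s_{ka}=1-\tau_k\Gamma_a,\qquad h_a^{jk}=\frac{2\tau_j\tau_k}{\tau_j+\tau_k}\Gamma_a,\qquad \omega_a^{jk}=\frac{h_a^{jk}}{1-h_a^{jk}},\qquad \bar P_k=V(I-\tau_k\Gamma)V^H.$$

With $e_i'$ the derivative of $e$ at $u_i$, put $D_i=e_ie_i'^H+e_i'e_i^H$ and $\eta_i=2|\Pi^\perp e_i'|^2$.

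**Lemma 6:** Under (14), the function $e(u)^H(P_k-\bar P_k)e(u)$ and its first two derivatives tend to zero in probability, uniformly in $u$. For each $i$, the variables $\sqrt n\operatorname{Tr}D_i(P_k-\bar P_k)$, $1\le k\le m$, converge jointly to a centered Gaussian vector. Its covariances are the limits of

$$\mathcal C_i^{jk}=\eta_i\sum_{a\le r}\omega_a^{jk}s_{ja}s_{ka}|v_a^He_i|^2+\sum_{a,b\le r}\omega_a^{jk}\omega_b^{jk}s_{ja}s_{kb}|v_a^HD_iv_b|^2.\tag{15}$$

The distortion $\bar P_k-\Pi$ is not small, but it is linear in the step size. Richardson extrapolation, used in [8] to remove a first-order bias, therefore removes all of it.

**Theorem 3:** In the model above, assume (14).

1. *One tracker.* Let $r=2$, $R_s$ be diagonal, and $0<|u_1-u_2|<2\pi$. There is a $\delta>0$ such that, with probability tending to one, the MUSIC function $e(u)^HP_ke(u)$ has no local extremum within $\delta$ of $u_1$ or $u_2$.

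2. *Combined trackers.* Fix real weights with $\sum\alpha_k=1$ and $\sum\alpha_k\tau_k=0$. Let $n\hat\theta_i$ be the positions of the $r$ highest local maxima of $f(u)=\sum_k\alpha_k\,e(u)^HP_ke(u)$ over $|u|\le\pi n$, ordered like the $u_i$. Then
$$n^{3/2}(\hat\theta_i-\theta_i)\to_{\mathcal L}\mathcal N\Big(0,\ \lim_n\eta_i^{-2}\sum_{j,k}\alpha_j\alpha_k\,\mathcal C_i^{jk}\Big).\tag{16}$$

3. *Maximum likelihood fusion.* Let $\hat P$ project onto the $r$ dominant eigenvectors of $M$, and put $t_a=\sum_ks_{ka}/(1-s_{ka})$. Then $V^H\hat PV-\operatorname{Diag}(t_a/(1+t_a))\to0$ in probability.

For example, with step sizes $\gamma$ and $2\gamma$ both below threshold, it suffices to apply MUSIC to $2P_1-P_2$. The error then has the same order $n^{-3/2}$ as that of the batch estimator analyzed in [10]. The updates cost $O(nr)$, and the weights involve no eigenvalue or noise power. Part 3 says that under maximum likelihood fusion the squared cotangents of the principal angles add.

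*Above the Threshold:* Several trackers might together retain information that each one lacks. The joint law determines exactly when this happens.

**Theorem 4:** Let there be one source, with fixed $\lambda_1>\sigma^2$ and with $u$ uniformly distributed on $\{2\pi l:0\le l<n\}$. Observe in steady state $m=m_n$ rank-one trackers with distinct step sizes. Assume that the numbers $g_k=n\gamma_k\Gamma_1$ stay in a fixed compact subset of $(1,\infty)$, and put

$$\mathcal I_n=\sum_{k=1}^{m}\Big(\frac1{g_k-1}-\log\frac{g_k}{g_k-1}\Big).$$

1. If $\limsup\mathcal I_n/\log n<1$, every estimator based on the state of the bank finds $u$ with probability tending to zero.
2. If $\liminf\mathcal I_n/\log n>1$, the maximizer of $e(u)^HMe(u)$ over the grid finds $u$ with probability tending to one.

In this model, a bank of bounded size above the threshold cannot locate the source, whereas a bank of logarithmic size can.

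## IV. COMPARISON WITH KNOWN LIMITS

No simulations are reported. The formulas can be checked in three ways.

First, as $\gamma\to0$, the conditioning in Lemma 5 disappears, and we recover the covariance [1, eq. (46)]. For two trackers of equal rank, linearizing (6) multiplies that covariance by $2\gamma_1\gamma_2/(\gamma_1+\gamma_2)$ in the cross term. The joint Lyapunov equation gives the same factor.

Second, as $\tau_k\to0$, the leading term of $\eta_i^{-2}\mathcal C_i^{kk}$ is $\tau_k\eta_i^{-1}\sum_a\Gamma_a|v_a^He_i|^2$. This is [1, eq. (75)] in the present units.

Third, for a large array the gain in (1) is close to $\tau'/n$, where $1/\tau=1/\tau'+\sigma^2/2$. Condition (14) becomes $\tau'<2(\lambda_r-\sigma^2)/\sigma^4$, which is the threshold found for one Oja tracker in [6].

## V. CONCLUSION

For independent Gaussian data, a bank of midpoint subspace trackers has an explicit steady-state law at all ranks and step sizes. This law yields the joint distribution of the eigendirection estimates and, for distinct step sizes, a sufficient statistic and a maximum likelihood fusion rule. In a large-array model, it also gives the limit distribution of a DOA estimator that is consistent within a beamwidth and is updated at linear cost. Moving sources, correlated samples and the unconstrained recursion of [1] at finite step size are not covered.

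## VI. PROOFS

*Proof of Lemma 1:* Put $\rho=|x|^2$, $A=L_x(0)$ and $B=L_P(0)$. These Hermitian matrices satisfy $A^2=\rho^2I$ and $B^2=c^2I$. Thus $|Av|=\rho|v|$ and $|Bv|=c|v|$, and $N=A+B$ is invertible because $\rho\ne c$. The matrix $J$ is Hermitian and unitary.

Let $A'=JAJ=L_{x'}(0)$ and $B'=JBJ=L_{P'}(0)$. Then $A'+B'=JNJ=N$, which is (4).

The matrix $N^2=(\rho^2+c^2)I+AB+BA$ commutes with $A$ and $B$. Hence $A'=N^{-1}AN$ and $B'=N^{-1}BN$. Since

$$BAN=\rho^2B+BAB=NAB,$$

we get $B'A'=AB$. Therefore $(\zeta I+A)(\zeta I+B)=(\zeta I+B')(\zeta I+A')$, which is (5).

At $\zeta=c$, (5) reads $G_\gamma(x)P=P'G_\gamma(x')$. As $G_\gamma(x')$ is invertible, $P'=[G_\gamma(x)P]$. Q.E.D.

*Proof of Lemma 2:* The orthogonal or unitary group acts by $(P,x)\mapsto(UPU^H,Ux)$. The map $T_c$ commutes with this action and sends each point into its own orbit. If a bar denotes averaging over the group, every measurable $\varphi\ge0$ thus satisfies

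$$\overline{\varphi\circ T_c}=\bar\varphi\circ T_c=\bar\varphi .$$

The invariant measure $dP\,dx$ gives the same integral to a function and to its average, so $T_c$ preserves it. The density of the product law is proportional to $\exp(-\frac\beta2\operatorname{Tr}R^{-1}(cP+xx^H))$, which is preserved by (4). Q.E.D.

*Proof of Lemma 3:* Suppose that each $Q_j$ projects onto the first $r_j$ coordinates. Then $F_k$ is diagonal. A factor $\epsilon_{jk}$ occurs among its first $r_k$ diagonal entries only if $r_j<r_k$, and in that case it is nonzero by our numbering. The sum of the squared moduli of the minors of order $r_k$ of $F_k$ is therefore a nonzero real analytic function on a connected manifold. It vanishes only on a null set.

Applying (5) successively, with parameter $c_j$ at stage $j$, gives

$$L_x(\zeta)L_{Q_1}(\zeta)\cdots L_{Q_k}(\zeta)=L_{Q_1'}(\zeta)\cdots L_{Q_k'}(\zeta)L_{x^{(k)}}(\zeta).$$

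We have $L_{Q_j}(c_k)=(c_j+c_k)(Q_j+\epsilon_{jk}Q_j^\perp)$ and $|x^{(k)}|=|x|$. At $\zeta=c_k$ the identity becomes $G_{\gamma_k}(x)F_k=F_k'G_{\gamma_k}(x^{(k)})$. Taking ranges gives (8). Q.E.D.

*Proof of Lemma 4:* Since $(Q^\perp+\epsilon Q)(Q+\epsilon Q^\perp)=\epsilon I$, the inverse map is given recursively by

$$Q_k=[B_kP_k],\qquad B_k=(Q_{k-1}^\perp+\epsilon_{k-1,k}Q_{k-1})\cdots(Q_1^\perp+\epsilon_{1k}Q_1).$$

Both maps are smooth. The matrix $B_k$ depends only on $P_1,\dots,P_{k-1}$, and $|\det B_k|=\prod_{j<k}|\epsilon_{jk}|^{r_j}$.

For $X=(X_1,\dots,X_m)$ with each block of full column rank, let $K(X)$ have blocks $K_{jk}=X_j^HX_k/(c_j+c_k)$. Put $Q=[X_1]$ and

$$\tilde X_k=X_k-X_1K_{11}^{-1}K_{1k}=(Q^\perp+\epsilon_{1k}Q)X_k,\qquad k\ge2 .$$

The identity

$$1-\epsilon_{1j}\epsilon_{1k}=\frac{2c_1(c_j+c_k)}{(c_1+c_j)(c_1+c_k)}$$

shows that the Schur complement of $K_{11}$ is $K(\tilde X)$. By induction $K(X)$ is positive definite, and block inversion gives

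$$XK(X)^{-1}X^H=2c_1Q+\tilde XK(\tilde X)^{-1}\tilde X^H .$$

Iterate from $X_k=W_k$. The leading block at stage $k$ is $B_kW_k$, so

$$XK^{-1}X^H=2\sum_kc_kQ_k,\qquad \det K=\prod_k(2c_k)^{-r_k}\det(W_k^HB_k^HB_kW_k).$$

Since $C_{jk}=2\sqrt{c_jc_k}\,K_{jk}$, the first equality is (10), and the second gives $\det C=\prod_k\det(W_k^HB_k^HB_kW_k)$. The inverse map is triangular, so its Jacobian is the product of the factors (3). Q.E.D.

*Proof of Theorem 1:* Stationarity was shown in Section II-E. We apply Section II-A to the exterior powers $\wedge^pG_\gamma(x_t)$, for $1\le p<n$.

We have $\|G_\gamma(x)^{-1}\|=1$ and $\|G_\gamma(x)\|=(c+|x|^2)/\big|c-|x|^2\big|$. The logarithmic moment is finite, because $|x|^2$ is integrable and has a bounded density near $c$.

The support contains $I+svv^H$ for every unit $v$ and $s\ge0$. The semigroup therefore contains a multiple of every positive definite matrix. One with distinct eigenvalues has a simple dominant eigenvalue on $\wedge^p$.

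Suppose that a finite union of subspaces is preserved. For Hermitian $H$, the group $\{\wedge^pe^{sH}:s\in\mathbb R\}$ permutes its maximal members. It fixes each of them, since $\mathbb R$ has no nontrivial finite quotient. The Lie algebra generated by the Hermitian matrices contains $\mathfrak{sl}_n$, which acts irreducibly on $\wedge^p$. So the union is trivial, and the hypotheses hold.

Let $\chi_1\ge\dots\ge\chi_n$ be the Lyapunov exponents of $G_\gamma(x_t)$. For orthonormal $W$,

$$\det(W^HG_\gamma(x)^2W)=1+\frac{4c\,|W^Hx|^2}{(c-|x|^2)^2}.$$

Since $\mathcal B(p,\gamma)$ is stationary, $\chi_1+\dots+\chi_p=\ell_p$. For $p=n$ this follows from the law of large numbers. On $\wedge^r$ we thus have

$$\Lambda_1-\Lambda_2=\chi_r-\chi_{r+1}=2\ell_r-\ell_{r-1}-\ell_{r+1}>0 .$$

Let $w,\tilde w\in\wedge^r$ represent two initial subspaces, and let $g$ be the product of the first $t$ exterior powers. The cosine of the angle between $gw$ and $g\tilde w$ is the product of the principal cosines. Hence

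$$\|P_t-\tilde P_t\|\le\frac{|gw\wedge g\tilde w|}{|gw|\,|g\tilde w|}.$$

The numerator grows at exponential rate at most $\Lambda_1+\Lambda_2$, and the denominator at rate $2\Lambda_1$. This proves the rate bound.

Finally, run a stationary bank on the same data as the given one. Their distance tends to zero almost surely, which gives convergence in law and uniqueness. Q.E.D.

*Proof of Lemma 5:* Under $dP$, the graph coordinate $X=Z(I-Z^HZ)^{-1/2}$ has the matrix Cauchy density, proportional to $\det(I+X^HX)^{-n}$. With $p=\min(r,n-r)$, its squared singular values have density proportional to

$$\prod_i(1+t_i)^{-n}\,t_i^{\,n-2p}\prod_{i<j}(t_i-t_j)^2 .$$

Substitute $t_i=s_i/(1-s_i)$. The exponent of $1-s_i$ is $n-(n-2p)-2(p-1)-2=0$. What remains is the density of squared singular values under Lebesgue measure. Both laws are invariant under left and right unitary multiplication, so $Z$ is uniform on $\{\|Z\|<1\}$ under $dP$. It remains to insert

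$$\operatorname{Tr}R^{-1}(UU^H-\Pi)=\sum_{a\le r<b}(\lambda_b^{-1}-\lambda_a^{-1})|Z_{ba}|^2$$

into (2). Q.E.D.

*Proof of Lemma 6:* Represent the independent $Q_k$ by $U_k$ and $Z_k$ as in Lemma 5, and put $S_k=I-Z_k^HZ_k$. Without the conditioning, the rows of $Z_k$ are independent with covariance $\tau_k\Gamma/n$, so $Z_k^HZ_k-\tau_k\Gamma\to0$. By (14), the conditioning events have probability tending to one, and we may drop them.

*Uniform convergence.* Marginally, $P_k$ has the law of $Q_k$. If $V_\perp$ is the basis of the noise subspace, then

$$e^HQ_ke=|S_k^{1/2}V^He+Z_k^HV_\perp^He|^2 .$$

All derivatives $e^{(l)}$ have norm at most one. For fixed $u$, the vector $Z_k^HV_\perp^He^{(l)}(u)$ is Gaussian with variance $O(1/n)$. It is Lipschitz in $u$ with constant $\|Z_k\|$. A union bound over $n^2$ equally spaced points of $[-\pi n,\pi n]$ shows that it tends to zero uniformly. This proves the first assertion.

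*Joint normality.* Expression (15) depends continuously on the Gram matrix of $e_1,\dots,e_r,e_i'$, so it converges. It suffices to argue along subsequences on which $V^He_i$ and $V^He_i'$ converge. With $d=\Pi^\perp e_i'$,

$$\operatorname{Tr}D_iP_k=\operatorname{Tr}\big[(V^HD_iV)(V^HP_kV)\big]+2\operatorname{Re}\big[(d^HP_kV)V^He_i\big].\tag{17}$$

Choose the first noise eigenvector along $d$. By the central limit theorem, the blocks

$$\sqrt n\,(Z_k^HZ_k-\tau_k\Gamma),\qquad \sqrt n\,Z_j^HZ_k\ \ (j<k),\qquad \sqrt n\,d^HU_k$$

converge to independent centered Gaussian blocks. The last kind involves only the first rows, whose contribution to the others is negligible.

By (6), $P_k=X(X^HX)^{-1}X^H$ with $X=F_kU_k$. Here $X=\sum_jU_jH_j$, where the $H_j$ are polynomials in the matrices $U_j^HU_l$, and $X^HX\ge\prod_{j<k}\epsilon_{jk}^2\,I$. So (17) is a smooth function of the unscaled blocks, and the delta method gives joint normality. The centering may be taken to be $\operatorname{Tr}D_i\bar P_k$, because this is the correct centering for the marginal law of $Q_k$.

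*Covariances.* Any two trackers form a bank, so we may take them to be the first two. For $P_1=Q_1$, we have $V^HP_1V=S_1$ and $d^HP_1V=(d^HU_1)S_1^{1/2}$. After scaling by $\sqrt n$, the fluctuation $\delta S_1$ satisfies, in the limit,

$$\operatorname{cov}\big(\operatorname{Tr}H\delta S_1,\operatorname{Tr}H'\delta S_1\big)=\tau_1^2\operatorname{Tr}(H\Gamma H'\Gamma)$$

for Hermitian $H,H'$. The scaled entries of $d^HP_1V$ are asymptotically independent and circular, with variances $|d|^2\tau_1\Gamma_as_{1a}$. This gives (15) for $j=k$.

For the cross-covariance, only the dependence of $P_2$ on $S_1$ and $d^HU_1$ matters. Freeze the other blocks at their central values and write $\epsilon=\epsilon_{12}$. Then $X=\epsilon U_2+(1-\epsilon)U_1S_1^{1/2}S_2^{1/2}$, which gives

$$V^HP_2V=\Phi\Omega^{-1}\Phi,\qquad d^HP_2V=(1-\epsilon)(d^HP_1V)\,\Omega^{-1}\Phi,$$

with

$$\Phi=\epsilon I+(1-\epsilon)S_1,\qquad \Omega=\epsilon^2S_2^{-1}+(1-\epsilon^2)S_1 .$$

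Write $h_a=h_a^{12}=(1-\epsilon)\tau_1\Gamma_a$. At the central values, $\Phi_{aa}=1-h_a$ and $\Omega_{aa}=(1-h_a)^2/s_{2a}$. Thus $\Omega^{-1}\Phi$ has diagonal entries $q_a=s_{2a}/(1-h_a)$.

The $a$th scaled entries of $d^HP_1V$ and $d^HP_2V$ therefore have covariance

$$(1-\epsilon)q_a|d|^2\tau_1\Gamma_as_{1a}=|d|^2\omega_a^{12}s_{1a}s_{2a}.$$

This yields the first sum in (15).

Differentiating $\Phi\Omega^{-1}\Phi$ multiplies $(\delta S_1)_{ab}$ by

$$(1-\epsilon)(q_a+q_b)-(1-\epsilon^2)q_aq_b=(1-\epsilon)^2\,\frac{s_{1a}s_{2b}+s_{1b}s_{2a}}{2(1-h_a)(1-h_b)},$$

where we used $2(1-h_a)=(1+\epsilon)s_{2a}+(1-\epsilon)s_{1a}$. Multiplying by $\tau_1^2\Gamma_a\Gamma_b|v_a^HD_iv_b|^2$ and summing over $a,b$ yields the second sum. Q.E.D.

*Proof of Theorem 3:*

1) We have $V\Gamma V^H=\frac12(\sigma^2\Pi+\sigma^4\Sigma^\#)$, where $\Sigma^\#$ is the pseudoinverse. With the real number $\varrho_n=e_1^He_2$,

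$$\Sigma^\#e_1=\frac{e_1-\varrho_ne_2}{(R_s)_{11}(1-\varrho_n^2)} .$$

Since $e_1'^He_1=0$, the derivative of $e^H\bar P_ke$ at $u_1$ tends to

$$\frac{\tau_k\sigma^4\,\varrho(\Delta)\varrho'(\Delta)}{(R_s)_{11}(1-\varrho(\Delta)^2)},\qquad\Delta=u_1-u_2 .$$

This is nonzero for $0<|\Delta|<2\pi$. The second derivative of $e^HP_ke$ is bounded, so Lemma 6 gives the claim at $u_1$. The argument at $u_2$ is the same.

2) The conditions on the weights give $\sum\alpha_k\bar P_k=\Pi$. By Lemma 6, $f$ and its first two derivatives are uniformly close to those of $f_0(u)=1-|\Pi^\perp e(u)|^2$. We have $f_0(u_i)=1$, $f_0'(u_i)=0$ and $f_0''(u_i)=-\eta_i$, and $f_0'''$ is bounded.

Exponentials with distinct frequencies, together with their derivatives with respect to frequency, are linearly independent on $[-\frac12,\frac12]$. Hence $\lim\eta_i>0$, and $f_0$ stays away from one on compact sets that avoid the $u_i$. For large $|u|\le\pi n$, $f_0$ is small, since $|e(u)^He_i|\le1/\big|n\sin\frac{u-u_i}{2n}\big|$.

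So, with probability tending to one, $f$ is strictly concave on a small fixed neighborhood of each $u_i$ and has exactly one maximum $\hat u_i$ there. These are its $r$ highest local maxima, and $\hat u_i\to u_i$ in probability. The mean value theorem gives

$$\hat u_i-u_i=\frac{\sum_k\alpha_k\operatorname{Tr}D_i(P_k-\bar P_k)}{\eta_i+o_P(1)} .$$

Lemma 6 now yields (16).

3) By (10), $M=2nXX^H$ with $X=(U_1/\sqrt{\tau_1},\dots,U_m/\sqrt{\tau_m})$. Up to $o_P(1)$ and a reordering of columns, $X^HX$ is the direct sum over $a$ of the matrices $\Gamma_a(I_m+b_ab_a^T)$, where $(b_a)_k^2=s_{ka}/(1-s_{ka})$. To the same accuracy, $v_a^HX$ equals $\Gamma_a^{1/2}b_a^T$ on block $a$ and vanishes elsewhere.

Block $a$ has top eigenvalue $\Gamma_a(1+t_a)\ge1/\tau_1$, with eigenvector $b_a$. Its other eigenvalues equal $\Gamma_a\le\Gamma_r$. By (14), the $r$ top eigenvalues are separated from all the others. The corresponding left singular vectors of $X$ give $V^H\hat PV=\operatorname{Diag}(t_a/(1+t_a))+o_P(1)$. Q.E.D.

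*Proof of Theorem 4:* By Theorem 1 and Lemma 4, observing the bank amounts to observing the independent $Q_k$. Put $y_k(u)=n\,e(u)^HQ_ke(u)$. Let $E_0$ denote expectation for independent uniform $Q_k$. By (2), the likelihood ratio with respect to that law is

$$\mathcal L_u=\prod_k\frac{\exp(y_k(u)/g_k)}{E_0\exp(y_k(u)/g_k)} .$$

It is an increasing function of $e(u)^HMe(u)$, the same function for all $u$.

Under $E_0$, $y_k(u)$ has density $(1-\frac1n)(1-\frac yn)^{n-2}$ on $[0,n]$. This tends to $e^{-y}$ and is at most $e^{-(1-2/n)y}$. When the source is at $u$, dominated convergence shows that $y_k(u)$ tends to an exponential law of rate $1-1/g_k$. The normalizing constant and the first two moments converge uniformly in $k$. Hence $\log\mathcal L_u$ has mean $\mathcal I_n(1+o(1))$ and variance $O(m)=O(\mathcal I_n)$.

1) For small $\delta>0$, Chebyshev's inequality gives $\Pr_u(\mathcal L_u>n^{1-\delta})\to0$. Any estimator $\hat u$ therefore succeeds with probability

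$$\frac1n\sum_uE_0\big(\mathcal L_u1_{\hat u=u}\big)\le n^{-\delta}+o(1).$$

2) For small $\delta>0$, the same inequality gives $\Pr_u(\mathcal L_u>n^{1+\delta})\to1$. Let $u'\ne u$ be on the grid, so that $e(u')$ is orthogonal to $e(u)$. Under $E_0$, $y_k(u')$ equals $n-y_k(u)$ times an independent beta variable. The conditional mean of $\exp(y_k(u')/g_k)$ is thus decreasing in $y_k(u)$, and the two exponentials are negatively correlated. It follows that

$$E_u\mathcal L_{u'}=E_0(\mathcal L_u\mathcal L_{u'})\le1.$$

By Markov's inequality and a union bound, some $\mathcal L_{u'}$ exceeds $n^{1+\delta}$ with probability at most $n^{-\delta}$. Q.E.D.
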